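\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\join}{\mathsf{join}}
\allowdisplaybreaks

\title{Anytime Gradient Descent Beyond the Silver Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of gradient descent on smooth convex functions when the stepsizes are fixed in advance and the stopping time $T$ is unknown. Zhang, Lee, Du and Chen obtained the rate $O(T^{-1.119})$, whose exponent is now known to be optimal for deterministic schedules. We construct a random schedule with expected error $O(T^{-1.276})$ at every $T$. This is faster even than the silver rate $T^{-1.2715\ldots}$, the best that a deterministic schedule can achieve when $T$ is known. A second random schedule attains $O(T^{-1.138})$ for all $T$ simultaneously, almost surely. For strongly convex functions with condition number $\kappa$, we obtain the anytime expected rate $\exp(-\Omega(T/\kappa^{0.757}))$.
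\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and $1$-smooth, with a minimizer $x^*$ and optimal value $f^*$. We minimize $f$ by gradient descent (GD),
\begin{equation}\label{eq:GD}
x_{t+1}=x_t-\alpha_t\nabla f(x_t),\qquad t=1,2,\dots,
\end{equation}
with stepsizes $\alpha_t\ge0$ that are all chosen before the run begins.

A constant stepsize gives $f(x_T)-f^*=O(1/T)$. If $T$ is known, occasional long steps improve this to the \emph{silver rate} $O(T^{-\log_2\rho})$, where $\rho=1+\sqrt2$ and $\log_2\rho\approx1.2716$ \cite{AP,GSWcomp,ZJ}. Long steps can overshoot, however, and Kornowski and Shamir \cite{KS} asked whether one infinite schedule can beat $1/T$ at every $T$. Zhang, Lee, Du and Chen \cite{ZLDC} gave such an \emph{anytime} schedule, with exponent
\[
\vartheta=\frac{2\log_2\rho}{1+\log_2\rho}\approx1.119 .
\]

Ye and Liu \cite{YL} have since proved that neither exponent can be improved by a deterministic nonnegative schedule. For a known horizon, on the other hand, random stepsizes do beat the silver rate in expectation \cite{GSWrand,Canopy}. A guarantee at a prescribed horizon does not control the iterates that follow the long steps, and these iterates are the cause of the gap between $\vartheta$ and $\log_2\rho$. We therefore ask:
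\begin{quote}
\emph{\textbf{Question:} Can a random schedule that does not know the stopping time converge faster than every deterministic schedule that does?}
\end{quote}

\paragraph{Overview of our results.}
We show that it can.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and two probability distributions over nonnegative schedules $\{\alpha_t\}_{t\ge1}$, depending on neither the problem nor the stopping time, with the following properties for every $d$, $f$ and $x_1$.
\begin{itemize}
\item[(a)] Under the first distribution,
\[
\E\big[f(x_T)-f^*\big]\le \frac{C\|x_1-x^*\|^2}{T^{1.276}}\qquad\text{for every }T\ge1 .
\]
\item[(b)] Under the second distribution,
\[
\E\Big[\sup_{T\ge1}\,T^{1.138}\big(f(x_T)-f^*\big)\Big]\le C\|x_1-x^*\|^2 .
\]
\end{itemize}
\end{theorem}

The gradients are exact, and the expectation is over the schedule, with $f$ fixed before it is drawn. To our knowledge, part (a) is the first anytime guarantee for the last iterate of GD with an exponent above $\log_2\rho$. Part (b) has the same form as the main theorem of \cite{ZLDC}, in that a single run is good at all times: with probability at least $1-\epsilon$, the error is at most $C\|x_1-x^*\|^2/(\epsilon T^{1.138})$ for all $T$. By \cite{YL}, both parts are impossible without randomization. We do not claim that our exponents are optimal, and the constant $C$ given by the proof is large.

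The proof is self-contained apart from a classical fact about Moreau envelopes. Its main ingredient is a recursive family of random blocks whose stepsize sums are themselves random. These blocks satisfy an inequality that bounds the final gradient and, at the same time, the \emph{sum} of the overshoots of all their steps.

\paragraph{Other related work.}
Our blocks extend the primitive schedules of Zhang and Jiang \cite{ZJ} and the $s$-composable schedules of Grimmer, Shu and Wang \cite{GSWcomp}. Repeating blocks of slowly growing size is the idea of \cite{ZLDC}. Anytime lower bounds began with Tsai, Fatkhullin, Zhang and He \cite{TFZH}. Jeong and Hong \cite{JH} showed that the silver rate is sharp up to constants for deterministic real stepsizes.

Altschuler and Parrilo \cite{APrand} used random stepsizes to accelerate GD on separable functions. For general smooth convex functions and a known horizon, Divilkovskiy \cite{Div} obtained the exponent $1.275$ with adaptive stepsizes. Grimmer, Shu and Wang \cite{GSWrand} proved the exponent $1.277$ with random ones, and reported constructions reaching $1.32$. Their proof is the closest to ours: it also uses the Moreau envelope, and it applies convexity between iterates of different realizations. Their blocks have a deterministic stepsize sum. The best fixed-horizon exponent we know of is $27/20$ \cite{Canopy}. Our blocks correspond to the fixed-horizon exponent $1/0.757\approx1.32$, so we do not improve that record; what they add is control of the intermediate iterates. Randomized methods with bounds at a recommended or at the current iterate are also studied in \cite{Unknown}, in the setting of an unknown smoothness constant. Randomized schedules for the heavy-ball method are studied in \cite{HZ}.

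\paragraph{Paper organization.}
Section~\ref{sec:pre} collects elementary inequalities. Section~\ref{sec:analysis} constructs the schedules and proves Theorem~\ref{thm:main}, and Section~\ref{sec:strong} treats strongly convex functions. The appendices verify the scalar inequalities satisfied by our parameters.

\paragraph{Notation.}
Throughout,
\[
R=\|x_1-x^*\|,\qquad \sigma=0.757,\qquad \varepsilon=2\cdot10^{-4}.
\]
We write $a\lesssim b$ if $a$ is at most a universal constant times $b$. Decimals in definitions are exact.

\section{Preliminaries}\label{sec:pre}

\paragraph{Splitting a gradient step.}
Every $1$-smooth convex $f$ is a Moreau envelope \cite{Moreau} (see also \cite[Section~1.2]{GSWrand}). That is, there is a closed proper convex function $\phi$ such that
\[
f(x)=\min_z\big\{\phi(z)+\tfrac12\|x-z\|^2\big\}.
\]
The minimum is attained at $X=x-G$, where $G=\nabla f(x)$, and $G\in\partial\phi(X)$. In particular $f\le\phi$ and $\phi(x^*)=f^*=\min\phi$.

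A GD step of size $1+h$, with $h\ge0$, thus moves from $x$ to $X$ and then to $X-hG$. By the subgradient inequality, every $z\in\dom\phi$ satisfies
\begin{subequations}\label{eq:basic}
\begin{align}
\|X-z\|^2&\le\|x-z\|^2-2\big(\phi(X)-\phi(z)\big)-\|G\|^2,\label{eq:basic-a}\\
\|X-hG-z\|^2&\le\|X-z\|^2-2h\big(\phi(X)-\phi(z)\big)+h^2\|G\|^2.\label{eq:basic-b}
\end{align}
\end{subequations}

\paragraph{Slack and defect.}
For $W\in\dom\phi$ and $G\in\partial\phi(X)$, define the \emph{slack} and the \emph{defect} by
\begin{align*}
S_a(x,W)&=\inf_{z\in\dom\phi}\big\{\|x-z\|^2-\|W-z\|^2-2a\big(\phi(W)-\phi(z)\big)\big\},\\
D_h(X,G)&=\inf_{z\in\dom\phi}\big\{\|X-z\|^2-2h\big(\phi(X)-\phi(z)\big)+h^2\|G\|^2\big\}.
\end{align*}
The defect measures the overshoot of a long step. It is nonnegative by \eqref{eq:basic-b}, and it vanishes if $h=0$ or if $\phi$ is affine. The definition of $S$ and \eqref{eq:basic} give
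\begin{subequations}\label{eq:slack}
\begin{align}
S_1\big(x,x-\nabla f(x)\big)&\ge\|\nabla f(x)\|^2,\label{eq:slack-a}\\
S_{a+b}(x,W)&\ge S_a(x,X)+S_b(X,W)+2a\big(\phi(X)-\phi(W)\big),\label{eq:slack-b}\\
S_{h+y}(X,W)&\ge S_y(X-hG,W)-h^2\|G\|^2+2h\big(\phi(X)-\phi(W)\big).\label{eq:slack-c}
\end{align}
\end{subequations}

We will compare several points as seen from one pair $(X,G)$ with $G\in\partial\phi(X)$. Put $q=\|G\|^2$. To a point $W\in\dom\phi$ with a label $\ell>0$ we assign the \emph{coordinates}
\begin{equation}\label{eq:coord}
u=\frac{X-W}{\ell},\qquad v=\frac{\phi(X)-\phi(W)}{\ell},\qquad e=v-\|u\|^2,\qquad n=v-\frac{S_\ell(X,W)}{\ell^2}.
\end{equation}

\begin{lemma}\label{lem:coord}
We have $v+e\le q$, and $D_h(X,G)\le h^2(q-v-e)$ for $0\le h\le\ell$. If $S_\ell(X,W)$ is finite, then:
\begin{itemize}
\item[(i)] $n\ge|e|$.
\item[(ii)] For any other labeled point $(W',\ell')$, with coordinates $u',v',e'$,
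\[
\ell'(v-v')\ge\ell'\big(e+e'+\|u-u'\|^2\big)-\ell(n+e).
\]
\item[(iii)] If $\ell=h+y$ with $h\ge0$ and $y>0$, and $r=h/y$, then
\[
S_y(X-hG,W)\le y^2p,\qquad\text{where } p=r^2q+(1-r^2)v-(1+r)^2n .
\]
\item[(iv)] $S_{A+\ell}(x,W)\ge S_A(x,X)+(2A\ell+\ell^2)v-\ell^2n$ for all $x$ and $A\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $v\le\langle G,u\rangle$, we have $v+e=2v-\|u\|^2\le q$. For the defect, take $z=X-hu$, which satisfies $\phi(z)\le\phi(X)-hv$ by convexity.

In the definition of $S_\ell(X,W)$, the choice $z=W$ gives $n\ge e$ and the choice $z=X$ gives $n\ge-e$. The choice $z=W'$ gives
\[
\ell(n+e)\ge2\ell'\big(v'-\langle u,u'\rangle\big)=\ell'\big(v'-v+e+e'+\|u-u'\|^2\big),
\]
which is (ii). Parts (iii) and (iv) are \eqref{eq:slack-c} and \eqref{eq:slack-b} with $S_\ell(X,W)=\ell^2(v-n)$; for (iii), use $\ell^2-2h\ell=y^2-h^2$.
\end{proof}

\paragraph{Blocks and concatenation.}
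A \emph{block} is a finite sequence $\ba=(\alpha_1,\dots,\alpha_N)$ with all $\alpha_t\ge1$ and $\alpha_N=1$. Its \emph{length} is $N(\ba)=N$ and its \emph{mass} is $A(\ba)=\sum_t\alpha_t$. Suppose GD is run with these stepsizes from $x_1=x$, and write $G_t=\nabla f(x_t)$ and $X_t=x_t-G_t$. The \emph{output} of the block is $(X_N,G_N)$, so that $X_N=x_{N+1}$. Its \emph{total defect} is
\[
\cD=\sum_{t=1}^N D_{\alpha_t-1}(X_t,G_t).
\]
For $h\ge0$, the block $\join(\ba,h,\bb)$ is obtained by raising the last stepsize of $\ba$ from $1$ to $1+h$ and appending $\bb$. Its length is $N(\ba)+N(\bb)$ and its mass is $A(\ba)+h+A(\bb)$. Every slack used below is taken along a piece of a GD run, with subscript equal to the mass of that piece, and is therefore finite by \eqref{eq:slack}.

\section{Analysis}\label{sec:analysis}

\subsection{Construction of the stepsize schedules}\label{sec:const}

\paragraph{Random blocks.}
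For $s\in[0,0.208]$, define
\begin{equation}\label{eq:param}
\begin{gathered}
A=0.4-s,\qquad \ell_1=0.6+s,\qquad \ell_2=0.24+s,\qquad \delta=\ell_1-\ell_2=0.36,\qquad \pi=0.277-\frac s4,\\
r_1=\frac37,\qquad r_2=\sqrt{\frac{0.027-0.046s+s^2}{1.13\,\pi}},\qquad y_i=\frac{\ell_i}{1+r_i},\qquad h_i=r_iy_i\quad(i=1,2).
\end{gathered}
\end{equation}
For each real $B\ge4$ we define a distribution $\cP_B$ over pairs of blocks $(\ba,\bw)$. Only $\ba$ is executed. The \emph{witness} $\bw$ is used in the analysis.

If $B\le27$, let $N=\lfloor B\rfloor$ and $h=(B-N)/(N-1)\le1/3$. Set $\ba=\bw=(1+h,\dots,1+h,1)$, of length $N$. If $B>27$, proceed as follows.
\begin{itemize}
\item Draw $(\ba_0,\bw_0)\sim\cP_{0.4B}$, and evaluate \eqref{eq:param} at $s=0.4-A(\ba_0)/B$.
\item Given this draw, independently draw $(\ba_i,\bw_i)\sim\cP_{y_iB}$ for $i=1,2$, and an index $I\in\{1,2\}$ with $\Pr(I=2)=\pi$.
\item Set $\ba=\join(\ba_0,h_IB,\ba_I)$ and $\bw=\join(\ba_0,h_1B,\bw_1)$.
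\end{itemize}
The next lemma is proved in Appendix~\ref{app:size}.

\begin{lemma}\label{lem:size}
For every $B\ge4$, the distribution $\cP_B$ is well defined and has finite support. Every realization satisfies $A(\bw)=B$ and $0.48B\le A(\ba)\le B$, and $\ba=\bw$ whenever $A(\ba)=B$. Moreover,
\[
\E N(\ba)\le3B^\sigma .
\]
\end{lemma}

\paragraph{The infinite schedules.}
Let $\beta=2/(1+\sigma)$ for part (a) of Theorem~\ref{thm:main}, and $\beta=1/(1+\sigma)$ for part (b). In both cases $\sigma\beta<1$. Set
\[
B_j=2^{\beta j},\qquad k_j=\big\lfloor 2^{(1-\sigma\beta)j}/j^2\big\rfloor ,
\]
and fix $j_0\ge13$ such that $k_j\ge1$ for all $j\ge j_0$. For each $j\ge j_0$, draw $k_j$ executed blocks from $\cP_{B_j}$, all draws being independent, and let $M_j$ be their total length. Lemma~\ref{lem:size} gives $\E M_j\le3\cdot2^j/j^2$. By Markov's inequality, the event
\[
\mathcal G=\{M_j\le2^{j-1}\text{ for all }j\ge j_0\}
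\]
has probability at least $1-\sum_{j\ge13}6/j^2\ge1/2$. We condition on $\mathcal G$, which amounts to rejection sampling for each $j$ separately. The schedule is then as follows.
\begin{itemize}
\item For $t<2^{j_0}$, take $\alpha_t=1$.
\item For $j\ge j_0$, \emph{epoch} $j$ consists of the iterations $2^j\le t<2^{j+1}$. Draw an independent delay $U_j$ uniformly from $\{1,\dots,2^{j-1}\}$. Take $U_j$ zero steps, run the $k_j$ blocks one after another, and fill the rest of the epoch with zero steps.
\end{itemize}

\begin{remark}
Zero steps count as iterations, and the deterministic lower bounds of \cite{YL,JH} allow them as well. In part (b) they can be deleted, because this only moves each iterate to an earlier time.
\end{remark}

\subsection{High-level ideas}

This subsection is informal and is not used in the proofs.

\paragraph{Blocks that may finish early.}
A deterministic block of mass $B$ cannot guarantee a final gradient smaller than $R/B$. The obstruction is a function with constant slope $R/B$, tuned so that the block just reaches the minimizer. If the mass is random, no single slope is tuned to all outcomes. Our blocks guarantee a mean squared gradient of at most $R^2/B^2$, although they often take the short branch $I=2$, which saves iterations. Finishing early leaves the output behind the witness. We keep track of this lag and use it to justify a longer join step at the next level of the recursion.

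\paragraph{Summing the overshoots.}
Within blocks of size $B$, a single step can raise the objective by about $B^2\|G\|^2$. We show that the defects of \emph{all} steps in an epoch add up to only $O(B^2\|G\|^2)$ in expectation, because they are paid for by the decrease of $\|G\|^2$. Up to logarithms, an epoch of $T$ iterations has mass $L=TB^{1-\sigma}$, and $\|G\|\approx R/L$. The random delay spreads the overshoots over the epoch, so the expected error at a given time is about
\[
\frac{R^2}{L}+\frac1T\cdot\frac{B^2R^2}{L^2}.
\]
Balancing the two terms gives the exponent $(3-\sigma)/(1+\sigma)$. For the maximum over the epoch, the factor $1/T$ is absent and the exponent is $2/(1+\sigma)$.

\subsection{Key lemmas}

Draw $(\ba,\bw)\sim\cP_B$ and run both blocks from the same point $x$. Let $(X',G')$ and $\cD$ be the output and total defect of $\ba$, and let $W$ be the output point of $\bw$. Put $q'=\|G'\|^2$, and call $\lambda=B-A(\ba)$ the \emph{lag}. Define
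\begin{equation}\label{eq:GammaJ}
\Gamma=\frac{\|X'-W\|^2}{\lambda}-\big(\phi(X')-\phi(W)\big),\qquad
J=\lambda q'+\Gamma-\big(\phi(X')-\phi(W)\big).
\end{equation}
If $\lambda=0$, then $X'=W$ and we set $\Gamma=J=0$. The inequality $v+e\le q$ of Lemma~\ref{lem:coord}, applied at $(X',G')$, shows that $J\ge0$. The quantity $\Gamma$ may have either sign.

\begin{lemma}\label{lem:key}
For every $B\ge4$, $x\in\mathbb{R}^d$ and $\gamma\in[0,1]$,
\begin{subequations}\label{eq:key}
\begin{align}
\E\big[S_{A(\ba)}(x,X')-A(\ba)^2q'-2BJ-\varepsilon\cD\big]&\ge0,\label{eq:key-a}\\
\E\big[S_B(x,W)-B^2q'-\gamma B\Gamma-0.22BJ-\varepsilon\cD\big]&\ge0.\label{eq:key-b}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We prove both inequalities together, by induction along the recursion.

\medskip\noindent\emph{Step 1: the case $B\le27$.}
Here $\ba=\bw$, so it suffices to show that $S_B(x,X')-B^2q'\ge\cD$. For the block $(1)$, this holds by \eqref{eq:slack-a}. Suppose a block of mass $A\ge1$ with output $(X,G)$ is joined to the block $(1)$, using $h\le1/3$. Let $\ell=1+h$ and $A'=A+\ell\le7A/3$, and give the new output point $X'$ the label $\ell$. By \eqref{eq:slack-a} and Lemma~\ref{lem:coord}(iii) with $y=1$, we have $q'\le p$. Lemma~\ref{lem:coord}(iv) then gives
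\[
\big[S_{A'}(x,X')-A'^2q'\big]-\big[S_A(x,X)-A^2q\big]\ge\zeta_0(q-v)+(A'^2-1)\ell^2n,
\qquad \zeta_0=A^2-h^2A'^2 .
\]
We have $1/3\le\zeta_0\le A^2\le(A'^2-1)\ell^2$ and $n\ge|e|$. Hence the right-hand side is at least $\zeta_0(q-v-e)\ge D_h(X,G)$. Summing over the joins proves the claim.

\medskip\noindent\emph{Step 2: notation for $B>27$.}
Divide all masses, labels and join parameters by $B$, and multiply $\phi$ and its subgradients by $B$. This leaves every term of \eqref{eq:key} unchanged and preserves \eqref{eq:slack-b}, \eqref{eq:slack-c} and Lemma~\ref{lem:coord}. We may thus calculate with $B=1$ and the parameters \eqref{eq:param}.

We index the inequality to be proved by a triple
\begin{equation}\label{eq:triples}
(\omega,\gamma,\eta)=(1,0,2)\ \text{ for \eqref{eq:key-a}},\qquad
(\omega,\gamma,\eta)=(0,\gamma,0.22)\ \text{ for \eqref{eq:key-b}},
\end{equation}
and set
\begin{gather*}
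\nu=\gamma+\eta,\qquad (\pi_1,\pi_2)=(1-\pi,\pi),\qquad (b_1,b_2)=(1-\omega\pi,\omega\pi),\\
(\delta_1,\delta_2)=(0,\delta),\qquad c_i=1+\eta\delta_i-\omega(2\delta_i-\delta_i^2).
\end{gather*}
Thus $c_1=1$, while $c_2=1.1296$ if $\omega=1$ and $c_2=1.0792$ if $\omega=0$.

Let $(X,G)$ be the output of $\ba_0$, whose mass is $A$ and whose lag is $s$. Put $q=\|G\|^2$, and let $W_0,J_0,\cD_0$ be the other quantities attached to $(\ba_0,\bw_0)$. For $i=1,2$, run $(\ba_i,\bw_i)$ from $X-h_iG$, and denote the resulting quantities by $X_i,q_i,W_i,\lambda_i,\Gamma_i,J_i,\cD_i$. All of them are defined whatever the value of $I$. The witness $\bw$ ends at $W_1$.

Let $u_i,v_i,e_i,n_i$ be the coordinates of $(W_i,\ell_i)$ seen from $(X,G)$, and let
\[
p_i=r_i^2q+(1-r_i^2)v_i-(1+r_i)^2n_i .
\]
If $s>0$, give $W_0$ the label $s$, so that $J_0=s(q-v_0-e_0)$. If $s=0$, put $v_0=e_0=0$. Finally, define
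\begin{align*}
\Delta_*&=\phi(W_2)-\phi(W_1)=\ell_1v_1-\ell_2v_2,\\
\Gamma_*&=\frac{\|W_2-W_1\|^2}{\delta}-\Delta_*=-\ell_1e_1+\ell_2e_2+\frac{\ell_1\ell_2}{\delta}\|u_1-u_2\|^2 .
\end{align*}
On $\{I=i\}$ the lag of $\ba$ is $\lambda_i+\delta_i$. For $\lambda_2>0$, the Cauchy--Schwarz inequality gives
\[
\frac{\|X_2-W_1\|^2}{\lambda_2+\delta}\le\frac{\|X_2-W_2\|^2}{\lambda_2}+\frac{\|W_2-W_1\|^2}{\delta}.
\]
Consequently, on $\{I=i\}$, and also when $\lambda_i=0$,
\begin{equation}\label{eq:link}
\Gamma\le\Gamma_i+\mathbf 1_{i=2}\,\Gamma_*,\qquad
J\le J_i+\delta_iq_i+\mathbf 1_{i=2}\,(\Gamma_*-\Delta_*).
\end{equation}

\medskip\noindent\emph{Step 3: using the induction hypothesis.}
Let $\E'$ denote expectation conditional on $(\ba_0,\bw_0)$. Multiply \eqref{eq:key-b} for $(\ba_i,\bw_i)$ by $M/y_i^2$, where $M>0$. Since $J_i,\cD_i\ge0$, Lemma~\ref{lem:coord}(iii) yields
\begin{equation}\label{eq:tail}
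\E'\big[Mq_i+\gamma'\Gamma_i+\eta'J_i+\varepsilon'\cD_i\big]\le M\,\E'p_i
\quad\text{if}\quad 0\le\gamma'\le\frac M{y_i},\ \ \eta'\le\frac{0.22M}{y_i},\ \ \varepsilon'\le\frac{\varepsilon M}{y_i^2}.
\end{equation}
Let $\Psi$ be the random variable inside the expectation in the inequality to be proved. We claim that
\begin{equation}\label{eq:claim}
\E'\Psi\ge S_A(x,X)-\varepsilon\cD_0+\E'\big[V-\varepsilon D_{h_I}(X,G)\big],
\end{equation}
where
\[
V=\sum_{i=1}^2b_i\big[(2A\ell_i+\ell_i^2)v_i-\ell_i^2n_i\big]-\sum_{i=1}^2\pi_ic_ip_i-\pi(\nu\Gamma_*-\eta\Delta_*).
\]

If $\omega=0$, bound $S_1(x,W_1)$ by Lemma~\ref{lem:coord}(iv) and use \eqref{eq:link}. Then apply \eqref{eq:tail} with $(M,\gamma',\eta',\varepsilon')=(c_i,\gamma,0.22,\varepsilon)$, which is allowed because $y_i\le1\le c_i$. This gives \eqref{eq:claim}.

If $\omega=1$, put $t_i=A+h_i$ and $Y_i=y_i-\lambda_i$. On $\{I=i\}$ the mass of $\ba$ is $t_i+Y_i$. By \eqref{eq:slack-b}, \eqref{eq:slack-c} and \eqref{eq:GammaJ},
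\[
S_{t_i+Y_i}(x,X_i)\ge S_A(x,X)+S_{Y_i}(X-h_iG,X_i)-h_i^2q+2t_i\big(\ell_iv_i-\lambda_iq_i-\Gamma_i+J_i\big).
\]
Note that $t_i+y_i=1-\delta_i$ and $(t_i+Y_i)^2+2t_i\lambda_i+2\delta_i=Y_i^2+c_i-y_i^2$. Together with \eqref{eq:link}, these give
\begin{align*}
S_{t_i+Y_i}(x,X_i)-(t_i+Y_i)^2q_i-2J\ \ge{}& S_A(x,X)-h_i^2q+2t_i\ell_iv_i-2\cdot\mathbf 1_{i=2}(\Gamma_*-\Delta_*)\\
&+\big[S_{Y_i}(X-h_iG,X_i)-Y_i^2q_i-2y_iJ_i\big]\\
&-\big[(c_i-y_i^2)q_i+2t_i\Gamma_i+2\delta_iJ_i\big].
\end{align*}
By \eqref{eq:key-a} for $(\ba_i,\bw_i)$, the first bracket has conditional mean at least $\varepsilon\E'\cD_i$. By \eqref{eq:tail} with $M=c_i-y_i^2$, the second has conditional mean at most $(c_i-y_i^2)\E'p_i$. The conditions of \eqref{eq:tail} hold because $M\ge(t_i+y_i)^2-y_i^2\ge2t_iy_i$, and because $y_2\le0.305$ (see \eqref{eq:y2}) gives $0.22(c_2-y_2^2)/y_2>0.74>2\delta$. Now \eqref{eq:claim} follows from the identity
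\[
-h_i^2q+2t_i\ell_iv_i+y_i^2p_i=(2A\ell_i+\ell_i^2)v_i-\ell_i^2n_i .
\]

Next, \eqref{eq:key-a} for $(\ba_0,\bw_0)$ gives $\E[S_A(x,X)-\varepsilon\cD_0]\ge\E[A^2q+0.8J_0]$. Also $h_1=0.18+0.3s\le\ell_2$ and $h_2\le\ell_2<1$, so Lemma~\ref{lem:coord} gives $D_{h_I}(X,G)\le q-v_2-e_2$. It therefore remains to show that, for every realization,
\begin{equation}\label{eq:Q}
Q:=A^2q+0.8s(q-v_0-e_0)+V\ \ge\ \varepsilon(q-v_2-e_2).
\end{equation}

\medskip\noindent\emph{Step 4: proof of \eqref{eq:Q}.}
Define
\begin{equation}\label{eq:coef}
\begin{aligned}
\zeta&=0.16+s^2-(1-\pi)r_1^2-\pi c_2r_2^2,&
F&=b_1(1-A^2)-(1-\pi)(1-r_1^2)+\pi\eta\ell_1,\\
K_i&=\pi_ic_i(1+r_i)^2-b_i\ell_i^2,&
H&=\pi\big[c_2(1-r_2^2)+\eta\ell_2-\omega(2A\ell_2+\ell_2^2)\big].
\end{aligned}
\end{equation}
The coefficients of $q,v_0,v_1,v_2$ in $Q$ are $\zeta,-0.8s,F,-H$. Their sum equals $\pi[1+\eta\delta-\omega(2\delta-\delta^2)-c_2]=0$. Hence
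\begin{align*}
Q={}&\zeta(q-v_2)+F(v_1-v_2)+0.8s(v_2-v_0-e_0)+K_1n_1+K_2n_2\\
&+\pi\nu\Big(\ell_1e_1-\ell_2e_2-\frac{\ell_1\ell_2}{\delta}\|u_1-u_2\|^2\Big).
\end{align*}
Put
\[
P=\frac{F\delta}{\ell_2}-\pi\nu\ell_1,\qquad Z=H+1.6s-0.8\ell_2-\pi\nu\ell_2 .
\]
Appendix~\ref{app:scalar} shows that, for all $s\in[0,0.208]$ and all triples \eqref{eq:triples},
\begin{equation}\label{eq:scalar}
\zeta\ge\varepsilon,\qquad P\ge0,\qquad K_1-\frac{F\ell_1}{\ell_2}\ge P,\qquad K_2-0.8\ell_2\ge|Z| .
\end{equation}
In particular $F\ge0$. Lemma~\ref{lem:coord}(ii), applied to $(W_1,W_2)$ and to $(W_2,W_0)$, gives
\[
v_1-v_2\ge e_1+e_2+\|u_1-u_2\|^2-\frac{\ell_1}{\ell_2}(n_1+e_1),\qquad
s(v_2-v_0-e_0)\ge se_2-\ell_2(n_2+e_2).
\]
For $s=0$ the second inequality follows from part (i) instead. Substituting both, we obtain
\[
Q-\zeta(q-v_2-e_2)\ge\Big[\Big(K_1-\frac{F\ell_1}{\ell_2}\Big)n_1-Pe_1\Big]+\big[(K_2-0.8\ell_2)n_2+Ze_2\big]+\frac{P\ell_2}{\delta}\|u_1-u_2\|^2 .
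\]
All three terms are nonnegative, by \eqref{eq:scalar} and $n_i\ge|e_i|$. Since $\zeta\ge\varepsilon$ and $q\ge v_2+e_2$, this proves \eqref{eq:Q}.
\end{proof}

The witness can now be eliminated.

\begin{lemma}\label{lem:block}
For every $B\ge4$ and every starting point $x$,
\begin{subequations}\label{eq:block}
\begin{equation}\label{eq:block-a}
\E\|X'-x^*\|^2+0.96B\,\E[\phi(X')-f^*]+\varepsilon\E\cD\le\|x-x^*\|^2 .
\end{equation}
If moreover $G\in\partial\phi(x)$, then
\begin{align}
B^2\,\E\|G'\|^2+\varepsilon\E\cD&\le B^2\|G\|^2,\label{eq:block-b}\\
0.48B\,\E\|G'\|^2&\le\phi(x)-\E\phi(X').\label{eq:block-c}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
For \eqref{eq:block-a}, take $z=x^*$ in the slack in \eqref{eq:key-a}, and use $J\ge0$ and $A(\ba)\ge0.48B$. For the other two, use the coordinates of $(W,B)$ seen from $(x,G)$. By Lemma~\ref{lem:coord},
\[
S_B(x,W)=B^2(v-n)\le B^2\min\{v+e,\,v\}\le\min\big\{B^2\|G\|^2,\ B(\phi(x)-\phi(W))\big\}.
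\]
The first bound and \eqref{eq:key-b} with $\gamma=0$ give \eqref{eq:block-b}. The second bound and \eqref{eq:key-b} with $\gamma=1$ give $\E[Bq'+\Gamma]\le\phi(x)-\E\phi(W)$. Since $J\ge0$, we also have $\phi(X')-\phi(W)\le\lambda q'+\Gamma$. Thus $\E[(B-\lambda)q']\le\phi(x)-\E\phi(X')$, which implies \eqref{eq:block-c}.
\end{proof}

The last lemma is deterministic. It bounds every intermediate iterate in terms of the defects.

\begin{lemma}\label{lem:path}
Run GD from $x_1\in\dom\phi$ with stepsizes $\alpha_t\ge1$, and let $d_t=D_{\alpha_t-1}(X_t,G_t)$. Then for every $m\ge0$,
\[
f(x_{m+1})\le\phi(x_1)+\sum_{t=1}^m\frac{d_t}{2(m+1-t)} .
\]
\end{lemma}

\begin{proof}
Let $\phi_\tau(x)=\min_z\{\phi(z)+\|x-z\|^2/(2\tau)\}$. This is nonincreasing in $\tau>0$, and it satisfies $\phi_1=f$ and $\phi_\tau\le\phi$. Suppose that, for some $h>0$ and all $z\in\dom\phi$,
\begin{equation}\label{eq:form}
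\|x'-z\|^2\le\|x-z\|^2-2h\big(\phi_h(x)-\phi(z)\big)+D .
\end{equation}
Choosing the $z$ that attains $\phi_{\tau+h}(x)$, we get
\[
2\tau\phi_\tau(x')\le2(\tau+h)\phi_{\tau+h}(x)-2h\phi_h(x)+D\le2\tau\phi_{\tau+h}(x)+D .
\]
The move from $x_t$ to $X_t$ satisfies \eqref{eq:form} with $h=1$ and $D=0$, by \eqref{eq:basic-a}. If $\alpha_t>1$, the move from $X_t$ to $x_{t+1}$ satisfies it with $h=\alpha_t-1$ and $D=d_t$, by \eqref{eq:basic-b} and the identity $D_h(X,G)=h^2\|G\|^2-2h(\phi(X)-\phi_h(X))$. Therefore
\[
\phi_\tau(x_{t+1})\le\phi_{\tau+\alpha_t}(x_t)+\frac{d_t}{2\tau}.
\]
Apply this for $t=m,\dots,1$ with $\tau=1+\alpha_{t+1}+\dots+\alpha_m\ge m+1-t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $T\le2^{j_0}$ only unit steps have been taken, so $f(x_T)-f^*\le R^2/2$. These times are absorbed into the constant $C$.

Zero steps do not move the iterate, so we first study the run with all zero steps removed. Let $\E_0$ denote expectation over the blocks \emph{before} conditioning on $\mathcal G$. For nonnegative functions of the blocks we have $\E[\,\cdot\,]\le2\E_0[\,\cdot\,]$. We use the following notation.
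\begin{itemize}
\item $(X^{(j)},G^{(j)})$ is the output of the last block of epoch $j$. For $j=j_0-1$ it is the output of the initial unit steps.
\item $\Delta_j=\E_0[\phi(X^{(j)})-f^*]$ and $q^{(j)}=\E_0\|G^{(j)}\|^2$.
\item $\cD^{(j)}$ is the sum of all defects in epoch $j$.
\item $L_j=k_jB_j$ and $\theta=1+(1-\sigma)\beta$, so that $L_j\ge2^{\theta j}/(2j^2)$.
\end{itemize}
For $j=j_0-1$, inequality \eqref{eq:basic-a} with $z=x^*$ shows that $\|X^{(j)}-x^*\|^2$, $\Delta_j$ and $q^{(j)}$ are all at most $R^2$.

Under $\E_0$ each block is independent of its starting point, so Lemma~\ref{lem:block} applies to it. In particular, the expected squared distance to $x^*$, the expected value of $\phi$ and the expected squared gradient do not increase from one block output to the next. Summing \eqref{eq:block-a}, \eqref{eq:block-c} and \eqref{eq:block-b} over the blocks of epoch $j$ gives, respectively,
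\[
\Delta_j\le\frac{R^2}{0.96L_j},\qquad q^{(j)}\le\frac{\Delta_{j-1}}{0.48L_j},\qquad \E_0\cD^{(j)}\le\frac{B_j^2\,q^{(j-1)}}{\varepsilon}.
\]
Since $j_0$ is a constant, it follows that for all $j\ge j_0$,
\begin{equation}\label{eq:epoch}
\Delta_{j-1}+\Delta_j\lesssim j^22^{-\theta j}R^2,\qquad \E_0\cD^{(j)}\lesssim j^42^{2(\beta-\theta)j}R^2 .
\end{equation}

Let $\xi_m$ be the iterate after $m$ nonzero steps of epoch $j$, and let $d_1,\dots,d_{M_j}$ be the defects of these steps. For $2^j<T\le2^{j+1}$, the actual iterate is
\[
x_T=\xi_m,\qquad m=\min\big\{\max\{T-2^j-U_j,\,0\},\,M_j\big\}.
\]
By Lemma~\ref{lem:path},
\begin{equation}\label{eq:xi}
f(\xi_m)\le\phi(X^{(j-1)})+\sum_{t=1}^m\frac{d_t}{2(m+1-t)}\qquad(0\le m\le M_j).
\end{equation}

\paragraph{Part (a).}
Fix the blocks and average over $U_j$. Each value $m\in\{1,\dots,M_j-1\}$ has probability at most $2^{1-j}$. For $m<M_j$ we use \eqref{eq:xi}, and for $m=M_j$ we use $f(\xi_m)\le\phi(X^{(j)})$. On $\mathcal G$ we have $\sum_{i\le M_j}1/i\le j$. Hence
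\[
\E_{U_j}[f(x_T)-f^*]\le\big(\phi(X^{(j-1)})-f^*\big)+\big(\phi(X^{(j)})-f^*\big)+j2^{-j}\cD^{(j)} .
\]
For $\beta=2/(1+\sigma)$ we have $2\beta=1+\theta$. Thus \eqref{eq:epoch} gives
\[
\E[f(x_T)-f^*]\lesssim j^52^{-\theta j}R^2\lesssim\frac{R^2\log^5T}{T^\theta},\qquad
\theta=\frac{3-\sigma}{1+\sigma}=\frac{2243}{1757}>1.276 .
\]

\paragraph{Part (b).}
By \eqref{eq:xi}, every $T$ with $2^j<T\le2^{j+1}$ satisfies $f(x_T)\le\phi(X^{(j-1)})+\cD^{(j)}/2$. For $\beta=1/(1+\sigma)$ we have
\[
2\beta=\theta=\frac2{1+\sigma}=\frac{2000}{1757}>1.138 .
\]
Bounding the supremum over epochs by the sum and using \eqref{eq:epoch}, we get
\[
\E\Big[\sup_{T>2^{j_0}}T^{1.138}\big(f(x_T)-f^*\big)\Big]\lesssim R^2\sum_{j\ge j_0}j^42^{(1.138-\theta)j}\lesssim R^2 .
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Extension to strongly convex problems}\label{sec:strong}

Suppose now that $f$ is also $\mu$-strongly convex, and let $\kappa=1/\mu$. Zhang et al.\ \cite{ZLDC} proved the anytime rate $\exp(-\Omega(T/\kappa^{0.893}))$. Restarting the method of \cite{Canopy} halves the expected gap every $O(\kappa^{20/27})$ iterations. The exponent of $\kappa$ below is slightly larger than $20/27$, but the bound covers every iterate, with a prefactor independent of $\kappa$.

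\begin{theorem}\label{thm:strong}
There are universal constants $C,c>0$ and, for each $\kappa\ge1$, a random schedule depending only on $\kappa$, such that
\[
\E[f(x_T)-f^*]\le C\exp\Big(-\frac{cT}{\kappa^{0.757}}\Big)\|x_1-x^*\|^2\qquad\text{for every }T\ge1 .
\]
\end{theorem}

\begin{proof}
Let $B=7\kappa$ and $N_0=\lfloor6B^\sigma\rfloor$. After one unit step, run rounds $k=0,1,\dots$ of $N_0$ iterations each. In each round, draw an independent block from $\cP_B$ conditioned on $N(\ba)\le N_0$, and pad it with zero steps. By Lemma~\ref{lem:size}, the conditioning event has probability at least $1/2$.

Let $z_k$ be the starting point of round $k$, and $\cD_k$ its total defect. By \eqref{eq:block-a},
\begin{equation}\label{eq:round}
\E\|z_{k+1}-x^*\|^2+6.72\kappa\,\E[\phi(z_{k+1})-f^*]+\varepsilon\E\cD_k\le2\,\E\|z_k-x^*\|^2 .
\end{equation}
Since $\phi(z)-f^*\ge f(z)-f^*\ge\|z-x^*\|^2/(2\kappa)$, the left-hand side is at least $4\E\|z_{k+1}-x^*\|^2$. Hence $\E\|z_k-x^*\|^2\le2^{-k}R^2$. Using \eqref{eq:round} again, together with $\phi(z_0)-f^*\le R^2/2$, we find
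\[
\E[\phi(z_k)-f^*]+\E\cD_k\lesssim2^{-k}R^2 .
\]
By Lemma~\ref{lem:path}, every iterate of round $k$ has objective value at most $\phi(z_k)+\cD_k/2$. The claim follows because $N_0\lesssim\kappa^\sigma$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:size}}\label{app:size}

\paragraph{Bounds on the parameters.}
Let $s\in[0,0.208]$, so that $0.225\le\pi\le0.277$. We first show that
\begin{equation}\label{eq:r2}
\max\{0.281+0.4s,\ 2.3s\}\le r_2\le0.6 .
\end{equation}
Write $\Pi=0.027-0.046s+s^2$, so that $r_2^2=\Pi/(1.13\pi)$. Expanding gives
\begin{align*}
\Pi-1.13\pi(0.281+0.4s)^2&\ge0.00228-0.0941s+s^2,\\
\Pi-1.13\pi(2.3s)^2&\ge0.027-0.046s-0.656s^2+1.49s^3 .
\end{align*}
The quadratic has negative discriminant. The cubic decreases on $[0,0.208]$ and exceeds $0.002$ at $s=0.208$. The upper bound in \eqref{eq:r2} follows from $\Pi\le0.071$.

Next,
\[
(1.281+0.4s)(0.188+0.7s)-(0.24+s)=0.000828-0.0281s+0.28s^2
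\]
has negative discriminant, and $(0.24+s)/(1+2.3s)$ is increasing in $s$. Hence \eqref{eq:r2} gives
\begin{equation}\label{eq:y2}
y_1=0.42+0.7s\le0.57,\qquad 0.15\le y_2\le\min\{0.188+0.7s,\ 0.305\}.
\end{equation}
For $B>27$, the three recursive calls thus have parameters in $[4,0.57B]$, provided that $s\in[0,0.208]$.

\paragraph{The lag.}
Let $\bar\lambda=1-A(\ba)/B$. We prove the lemma by induction on $\lceil B\rceil$, together with the claim
\begin{equation}\label{eq:lag}
0\le\bar\lambda\le0.52,\qquad \E\bar\lambda\le0.158 .
\end{equation}
For $B\le27$ we have $\ba=\bw$, $\bar\lambda=0$ and $N(\ba)\le B\le3B^\sigma$.

Let $B>27$, and let $\bar\lambda_i$ be the relative lag of $\ba_i$. Since $s=0.4\bar\lambda_0$, the induction hypothesis gives $s\in[0,0.208]$ and $\E s\le0.0632$. So the construction is well defined and has finite support. We have $A(\bw)=(A+\ell_1)B=B$ and
\[
\bar\lambda=\delta\,\mathbf 1_{I=2}+y_I\bar\lambda_I .
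\]
If $\bar\lambda=0$, then $I=1$ and $\ba_1=\bw_1$, so $\ba=\bw$. Since $0.36+0.305\cdot0.52<0.52$, the first part of \eqref{eq:lag} holds. For the second part, \eqref{eq:y2} gives $(1-\pi)y_1+\pi y_2\le0.355736+0.758s$. Therefore
\[
\E\bar\lambda\le\E\big[0.36\pi+0.158(0.355736+0.758s)\big]\le0.156+0.03\,\E s<0.158 .
\]

\paragraph{The length.}
By the induction hypothesis and \eqref{eq:y2},
\[
\E N(\ba)\le3B^\sigma\big(0.4^\sigma+\E\psi(s)\big),\qquad \psi=(1-\pi)\psi_1+\pi\psi_2,
\]
where $\psi_1(s)=(0.42+0.7s)^\sigma$ and $\psi_2(s)=(0.188+0.7s)^\sigma$. Both functions are increasing and concave, with $\psi_1\ge\psi_2$ and $\psi_1'\le\psi_2'$. Hence
\[
\psi'=(1-\pi)\psi_1'+\pi\psi_2'+\tfrac14(\psi_1-\psi_2)\ge0,\qquad
\psi''=(1-\pi)\psi_1''+\pi\psi_2''+\tfrac12(\psi_1'-\psi_2')\le0 .
\]
Jensen's inequality now gives $\E\psi(s)\le\psi(0.0632)$. Finally,
\begin{align*}
0.4^\sigma+\psi(0.0632)&=0.4^\sigma+0.7388\cdot0.46424^\sigma+0.2612\cdot0.23224^\sigma\\
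&\le0.49976+0.7388\cdot0.55941+0.2612\cdot0.33115<0.9996 .
\end{align*}
This closes the induction.\qed

\section{Proof of the inequalities \eqref{eq:scalar}}\label{app:scalar}

Throughout, $s\in[0,0.208]$, $1.0792\le c_2\le1.1296$ and $\nu\le2$. We use $r_1^2=\frac9{49}$, $1-r_1^2=\frac{40}{49}$, $(1+r_1)^2=\frac{100}{49}$ and $A=1-\ell_1$.

\paragraph{First inequality.}
Since $\pi c_2r_2^2\le0.027-0.046s+s^2$,
\[
\zeta\ge0.16-\tfrac9{49}\big(0.723+\tfrac s4\big)-0.027+0.046s\ge0.0002=\varepsilon .
\]

\paragraph{Second inequality.}
The claim $P\ge0$ is equivalent to
\begin{equation}\label{eq:second}
F-\pi\nu\ell_1\ge\pi\nu\ell_1\,\frac{s-0.12}{0.36}.
\end{equation}
If $\omega=1$, the left-hand side equals $(1-\pi)(\frac9{49}-A^2)$. If $\omega=0$, it equals $\frac9{49}-A^2+\pi(\frac{40}{49}-\gamma\ell_1)$, and $\gamma\ell_1\le0.808<\frac{40}{49}$. Since $\frac9{49}-A^2\ge0.0236+0.59s$ and $1-\pi\ge0.723$, in both cases the left-hand side is at least $0.017+0.42s$.

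On the other hand, $\pi\ell_1=0.1662+0.127s-0.25s^2\le0.183$. So the right-hand side of \eqref{eq:second} is at most $1.02\max\{s-0.12,0\}$, which is less than $0.017+0.42s$ on $[0,0.208]$.

\paragraph{Third inequality.}
Expanding \eqref{eq:coef} gives
\begin{align*}
\ell_2\Big(K_1-\frac{F\ell_1}{\ell_2}-P\Big)
={}&(K_1+\pi\nu\ell_1)\ell_2-F(\ell_1+\delta)\\
={}&\big(\tfrac{100}{49}-\ell_1^2\big)\ell_2-\big(\tfrac9{49}-A^2\big)(\ell_1+\delta)
-\pi\big[\tfrac{100}{49}\ell_2+\tfrac{40}{49}(\ell_1+\delta)\big]\\
&+\pi\ell_1\big[\gamma\ell_2-2\eta\delta+2\omega(\ell_1+\delta-\ell_1\delta)\big].
\end{align*}
The last bracket is at least $-0.1584$ if $\omega=0$. If $\omega=1$, it equals $1.28\ell_1-0.72>0$. The whole expression is therefore at least
\[
0.38066+0.6011s-1.28s^2-\big(0.277-\tfrac s4\big)(1.36851+3.0156s)\ \ge\ 0.0015+0.107s-0.527s^2 .
\]
This concave quadratic is positive at $s=0$ and at $s=0.208$, hence on the whole interval.

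\paragraph{Fourth inequality.}
Using $A+\ell_2=0.64$ and $\ell_2-s=0.24$, we compute
\begin{align*}
K_2-0.8\ell_2-Z&=\pi\big[2c_2r_2(1+r_2)+\gamma\ell_2+2\omega A\ell_2\big]-1.6s,\\
K_2-0.8\ell_2+Z&=\pi\big[2c_2(1+r_2)-(\gamma+1.28\omega)\ell_2\big]-0.384 .
\end{align*}
By \eqref{eq:r2} and the definition of $r_2$,
\[
\pi r_2(1+r_2)\ge2.3s\pi+\frac{0.027-0.046s+s^2}{1.13}\ge0.0238+0.596s+0.309s^2\ge0.75s ,
\]
where the last step holds because $0.154^2<4\cdot0.0238\cdot0.309$. Since $2c_2\cdot0.75>1.6$, the first expression is nonnegative. The second is at least
\[
0.225\,(2\cdot1.0792\cdot1.28-1.28\cdot0.448)-0.384>0.1 .
\]
This proves \eqref{eq:scalar}.\qed

\end{document}
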